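\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\breg}{\mathrm{BR\mbox{-}Regret}}
\newcommand{\alg}{\texttt{SafeDB}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{\bfseries Elimination for Equilibria: Minimax Regret in Contextual Dueling Bandits without Transitivity}
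\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual dueling bandits with intransitive preferences, the learner must play an approximate equilibrium of a different unknown game in every round. For $K$ actions and $d$-dimensional linear preferences, the known bounds on best-response regret are $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{dKT})$, while reward feedback allows $\tilde O(\sqrt{dT})$. The faster rate relies on eliminating actions, which fails for mixed equilibria. We give a form of elimination that works. For every function class and every oblivious context sequence, our algorithm has expected regret $O(\sqrt{DT\log K})$, where $D$ is at most the generalized eluder dimension of the convex hull of the class. No covering number appears, and the algorithm runs in polynomial time given an offline linear optimization oracle. For linear preferences the bound is $O(\sqrt{dT\log K\log T})$, and we prove that this is the minimax rate up to a constant factor. The result extends to logistic links, kernels and contextual zero-sum games.
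\end{abstract}

\section{Introduction}

Recommendation systems and language models are often trained from comparisons, because people find it easier to choose between two outputs than to score one. Comparisons pooled over a population can be cyclic, and then no reward function explains them. Dud\'ik et al.~\cite{dudik} therefore proposed to look for a \emph{von Neumann winner}, a randomized choice that no alternative beats on average. The same target underlies Nash learning from human feedback~\cite{munos}.

Saha and Krishnamurthy~\cite{sk} introduced \emph{best-response regret}, which asks the learner to play nearly a von Neumann winner in each context. They analyzed two algorithms. One reduces to online regression and pays a factor $\sqrt K$ for the number of actions. The other is optimistic and pays twice for the complexity of the model, once to explore and once to keep its confidence intervals valid on adaptively collected data. For linear models the two bounds are $\tilde O(\sqrt{dKT})$ and $\tilde O(d\sqrt T)$.

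With rewards, both costs can be avoided. Layered elimination~\cite{auer,chu} uses coarse estimates to discard actions, then samples the survivors without looking at the finer estimates. This gives regret $\tilde O(\sqrt{dT})$. The method depends on the fact that an action which might be optimal is cheap to play. In a game this is false. A strategy may tie with every good strategy and lose heavily to a bad one, and one cannot find out without playing the bad one. This is the barrier exhibited in~\cite[Section 5]{sk}. It leaves a basic question:
\begin{quote}
\centering\emph{Can equilibria be learned at the rates that elimination achieves for rewards, and can this be done efficiently?}
\end{quote}
We show that the answer to both parts is yes.

\subsection{Our contributions}

Let $\cP$ be the set of skew-symmetric matrices in $[-1,1]^{K\times K}$, where $K\ge2$, and let $f^\star:\cX\to\cP$ be unknown. In round $t$ the learner sees a context $x_t$, draws a pair $(a_t,b_t)$ from a distribution $\mu_t$ of its choice, and observes $o_t\in\{\pm1\}$ with mean $f^\star(x_t)[a_t,b_t]$. Its best-response regret is
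\begin{equation}\label{eq:regret}
\breg_T:=\sum_{t=1}^T\max_{c\in[K]}\ \frac12\,\E_{(a,b)\sim\mu_t}\big[f^\star(x_t)[c,a]+f^\star(x_t)[c,b]\big].
\end{equation}

\begin{assum}[Realizability and oblivious contexts]\label{as:main}
The function $f^\star$ belongs to a known class $\cF$. The contexts are chosen before the interaction and revealed one at a time.
\end{assum}

This covers the i.i.d.\ contexts of~\cite{dudik,sk}. Our guarantee involves one complexity measure, $\dim_T(\cF)$, defined in Section~\ref{sec:est}. It is at most the generalized eluder dimension of $\conv\cF$, and it is $O(d\log T)$ for linear classes.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:main}, given any $D\ge\max\{1,\dim_T(\cF)\}$, the algorithm \alg{} satisfies
\[
\E[\breg_T]\le O\Big(\sqrt{D\,T\log K}\Big),
\]
with a universal constant. In each round it solves $O(\log T)$ linear programs in $K^2$ variables. Its estimates can be computed in polynomial time with an oracle for linear optimization over $\cF$.
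\end{thm}

For linear preferences this gives $O(\sqrt{dT\log K\log T})$. Up to logarithms, it improves the better of the two bounds in~\cite{sk} by a factor $\sqrt{\min\{d,K\}}$.

The main new ingredient is a \emph{completion lemma} (Lemma~\ref{lem:complete}). We cannot certify that a plausible equilibrium is cheap to play. We show, however, that it is always one half of a mixture that we can certify. The learner can therefore explore everything that matters while playing only certified strategies.

\paragraph{Other contributions.} We complement Theorem~\ref{thm:main} in three ways.

\smallskip\noindent\textbf{(1).} We prove a lower bound of $\Omega(\sqrt{dT\log K\log T})$ for linear preferences (Theorem~\ref{thm:lower}). It uses only transitive instances. In this model, intransitivity therefore costs at most a constant factor.

\smallskip\noindent\textbf{(2).} When each pair of actions has its own linear model of an $m$-dimensional context, $m\ge2$, the minimax regret is $\tilde\Theta(K\sqrt{mT})$ (Theorem~\ref{thm:pairs}). Two context coordinates already force the learner to pay for all $K^2$ pairs.

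\smallskip\noindent\textbf{(3).} The method extends to contextual zero-sum games (Corollary~\ref{cor:games}) and to generalized linear preferences, with no assumption on the diversity of contexts (Theorem~\ref{thm:glm}). It also gives gap-dependent bounds when Condorcet winners exist (Proposition~\ref{prop:gap}).

\subsection{Related work}

\paragraph{Contextual bandits.}
Separating the data into layers is due to Auer~\cite{auer}. It was developed for linear, kernel and generalized linear rewards in~\cite{chu,valko,llz}. Li, Wang and Zhou~\cite{lwz} determined the linear rate up to iterated logarithms. We borrow their idea of letting the confidence level depend on the width, and we adapt their multiscale lower bound. Some protection against adaptivity is necessary, since fixed-design confidence intervals fail on adaptive designs~\cite{lattimore}. Jin~\cite{jin} shows that adaptively chosen action sets force regret of order $d^{3/4}\sqrt T$ already for $K=d$. This obstructs the natural reduction from duels to rewards, which treats the opponent's mixed strategy as part of the context. That strategy depends on past outcomes even when the $x_t$ are i.i.d.

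\paragraph{Contextual dueling bandits.}
The closest work is~\cite{sk}, whose regret notion we use. Rates of $\tilde O(\sqrt{dT})$ were obtained by Saha~\cite{saha} and Bengs et al.~\cite{bengs} when preferences come from a linear utility. There every context has a best action, and actions can be eliminated as they are for rewards. We make no such assumption.

\paragraph{Zero-sum games.}
Xie et al.~\cite{xie} implement optimism through coarse correlated equilibria. Like them, we use the freedom to correlate the two players. For general classes, optimistic analyses in the style of~\cite{rvr} scale with the square root of an eluder dimension times a log covering number. For convex classes and oblivious contexts, Theorem~\ref{thm:main} replaces the second factor by $\log K$. Qiao and Wang~\cite{qw} use policy elimination to save batches in tabular Markov games. Hait et al.~\cite{hait} and Zhang~\cite{zhang} study last-iterate convergence in a single unstructured matrix game with observed actions. These works treat one fixed game, and we claim no improvement for that case.

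\section{Problem Setup}

\textbf{Notation.} We write $\Delta_K$ for the distributions on $[K]$. For a distribution $\mu$ on pairs, $\bar\mu\in\Delta_K$ is the average of its two marginals. Inequalities between matrices are entrywise, and $u_+=\max\{u,0\}$. A \emph{query} is a triple $z=(x,a,b)$, and $f(z)$ means $f(x)[a,b]$. A \emph{design} is a finite list of queries, without their outcomes.

\subsection{Fixed-Design Estimation}\label{sec:est}

We use the affine estimators of optimal recovery~\cite{donoho}. Fix a design $S=(z_1,\dots,z_n)$ and a query $z$. For $\lambda\in\R^n$, consider the smallest closed interval containing
\[
\Big\{f(z)-\sum_i\lambda_if(z_i):f\in\cF\Big\}.
\]
Let $c(\lambda)$ be its midpoint and $\bias(\lambda)$ half its length. Define
\[
\sigma(z\mid S):=\min_\lambda\max\{\|\lambda\|_2,\bias(\lambda)\},
\qquad
\dim_T(\cF):=\sup_{z_1,\dots,z_T}\sum_{t=1}^T\sigma(z_t\mid z_1,\dots,z_{t-1})^2 .
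\]
The radius $\sigma$ does not depend on outcomes. It is at most $1$, is symmetric in the two actions, and vanishes when they coincide.

Given outcomes $o_1,\dots,o_n$, we estimate $f^\star(z)$ by $\hat f(z)=c(\lambda)+\sum_i\lambda_io_i$, using a minimizing $\lambda$. We do this for $a<b$ and extend by skew-symmetry. If the design is fixed and the outcomes are independent, Hoeffding's inequality gives, for all $u\ge0$ and either sign,
\begin{equation}\label{eq:tail}
\Pr\Big(\pm\big(f^\star(z)-\hat f(z)\big)>(1+u)\,\sigma(z\mid S)\Big)\le e^{-u^2/2}.
\end{equation}

\begin{lem}\label{lem:dim}
(a) For every class $\cF$,
\[
\sigma(z\mid S)^2\le\sup_{f,g\in\conv\cF}\frac{(f(z)-g(z))^2}{1+\sum_i(f(z_i)-g(z_i))^2}.
\]
(b) Suppose every $f\in\cF$ has the form $f(z)=\ip\theta{\phi(z)}$ with $\|\theta\|\le1$, for a known map $\phi$ into a Hilbert space. Then
\[
\dim_T(\cF)\le2\Gamma_T,\qquad\text{where }\ \Gamma_T:=\sup_{z_1,\dots,z_T}\log\det\Big(I+\sum_t\phi(z_t)\phi(z_t)^\top\Big).
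\]
\end{lem}

The proof is in Appendix~\ref{app:dim}. The largest sum of the ratios in (a) along a sequence, each truncated at $1$, is the generalized eluder dimension~\cite{gwz,ajz} of $\conv\cF$.

\subsection{Setup and Objective}

For $M\in\cP$ and $p\in\Delta_K$, let $\gap_M(p):=\max_c(Mp)[c]$. This lies in $[0,1]$, and it is zero exactly when $p$ is a von Neumann winner. Then~\eqref{eq:regret} reads
\[
\breg_T=\sum_{t=1}^TG_t,\qquad G_t:=\gap_{f^\star(x_t)}(\bar\mu_t).
\]
The regret depends on $\mu_t$ only through $\bar\mu_t$. The learner may thus couple the two actions as it likes, and this will make exploration a linear program. Throughout the upper bounds we condition on the context sequence.

\section{Warm up: Elimination in a Single Game}

Consider the example of~\cite[Section 5]{sk}:
\[
M=\begin{pmatrix}0&1&0\\-1&0&\alpha\\0&-\alpha&0\end{pmatrix},\qquad\alpha\in[0,1]\text{ unknown}.
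\]
Action $3$ has gap $\alpha$. Learning $\alpha$ requires duels with action $2$, and each of these costs constant regret. So we can neither discard action $3$ nor trust it. However, the uniform mixture of actions $1$ and $3$ has gap zero for every $\alpha$. We can play action $3$ half of the time without ever learning its gap. We now show that this is a general phenomenon.

Call $U\in\R^{K\times K}$ an \emph{envelope} if $U+U^\top\ge0$. It represents the intervals $[-U[b,a],U[a,b]]$ for the entries $M[a,b]$, and $U+U^\top$ holds their lengths. Define
\[
\lo_U(q):=-\min_{r\in\Delta_K}q^\top Ur,\qquad\qquad\up_U(p):=\max_{y\in\Delta_K}y^\top Up .
\]
If $M\le U$ is skew-symmetric, then $\lo_U\le\gap_M\le\up_U$. Strategies with small $\lo_U$ are \emph{plausible}, and those with small $\up_U$ are \emph{safe}. Both functions are convex. Every envelope has a strategy $q$ with $\lo_U(q)\le0$: take a von Neumann winner of $(U-U^\top)/2\le U$.

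\begin{lem}[Completion]\label{lem:complete}
Let $U$ be an envelope, $W=U+U^\top$ and $\eps>0$. Suppose that
\begin{equation}\label{eq:narrow}
y^\top Wy\le\eps\qquad\text{for all $y\in\Delta_K$ with }\lo_U(y)\le2\eps .
\end{equation}
Then for every $q\in\Delta_K$ with $\lo_U(q)\le\eps$ there is $r\in\Delta_K$ with $\up_U\big(\frac{q+r}2\big)\le2\eps$.
\end{lem}

\begin{proof}
Fix any $y\in\Delta_K$. Put $g=(\lo_U(y))_+$ and $\tau=\eps/(2\eps+g)\le1/2$. By convexity, $v=(1-\tau)q+\tau y$ has $\lo_U(v)\le\eps+\tau g\le2\eps$. Since $W$ is symmetric and nonnegative,
\[
\eps\ge v^\top Wv\ge2\tau(1-\tau)\,y^\top Wq\ge\tau\,y^\top Wq .
\]
Hence $y^\top Wq\le2\eps+g$, and
\begin{equation}\label{eq:threat}
y^\top Uq=y^\top Wq-q^\top Uy\le2\eps+g+\lo_U(q)\le3\eps+g .
\end{equation}
Next we claim that
\begin{equation}\label{eq:reply}
\min_{r\in\Delta_K}y^\top Ur\le\eps/2-g .
\end{equation}
If $\lo_U(y)\ge0$, the left side equals $-g$. Otherwise $g=0$ and~\eqref{eq:narrow} applies to $y$, so the choice $r=y$ gives $y^\top Uy=y^\top Wy/2\le\eps/2$.

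Adding~\eqref{eq:threat} and~\eqref{eq:reply} cancels $g$. The minimax theorem now gives
\[
\min_r\max_y\,y^\top U(q+r)=\max_y\min_r\,y^\top U(q+r)\le4\eps .\qedhere
\]
\end{proof}

In words, a challenger can threaten $q$ only to the extent that the challenger is itself known to be beatable. The second half of the mixture beats all such challengers at once. The lemma is deterministic and does not require the intervals to contain the true matrix.

\section{Main result: General function classes}

Algorithm~\ref{alg:main} keeps $L$ disjoint data sets, called layers, with designs $S_1,\dots,S_L$. Set
\[
\eps_\ell=2^{-\ell},\qquad\delta_\ell=2^{\ell-2L}/K^2 .
\]
In round $t$, layer $\ell$ provides a skew-symmetric matrix of estimates $\hat F_\ell$ for $f^\star(x_t)$, as in Section~\ref{sec:est}. It also provides a symmetric matrix of widths
\begin{equation}\label{eq:width}
w_\ell[a,b]=\sigma\cdot\Big(1+\sqrt{2\log(1+\sigma/\delta_\ell)}\Big),\qquad\sigma=\sigma\big((x_t,a,b)\mid S_\ell\big).
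\end{equation}
We omit $t$ from this notation. At level $\ell$ the algorithm considers the distributions that the earlier layers certify as safe, and finds the one about which layer $\ell$ is least certain. If this uncertainty is large, it plays that distribution. Otherwise it tightens its intervals and moves to the next level.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} number of layers $L$. All layers start empty.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Set $U_0[a,b]=\mathbf 1\{a\ne b\}$.
\FOR{$\ell=1,\dots,L$}
\STATE Solve the following linear program over distributions $\mu$ on pairs, breaking ties by a fixed rule:
\[
\text{maximize }\ \E_{(a,b)\sim\mu}\,w_\ell[a,b]\qquad\text{subject to }\ \up_{U_{\ell-1}}(\bar\mu)\le2\eps_{\ell-1}.
\]
\IF{the optimal value exceeds $\eps_\ell/4$}
\STATE Play $(a_t,b_t)\sim\mu$, store the query and outcome in layer $\ell$ only, and end the round.
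\ENDIF
\STATE Let $U_\ell[a,b]$ be the point of $\big[-U_{\ell-1}[b,a],\,U_{\ell-1}[a,b]\big]$ closest to $\hat F_\ell[a,b]+w_\ell[a,b]$.
\ENDFOR
\STATE Find $p$ with $\up_{U_L}(p)\le2\eps_L$. Play $(a_t,b_t)\sim p\otimes p$ and store nothing.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first check that safe strategies never run out.

\begin{lem}\label{lem:feasible}
Whenever the algorithm constructs $U_\ell$, this matrix is an envelope, and every $q$ with $\lo_{U_\ell}(q)\le\eps_\ell$ has an $r$ with $\up_{U_\ell}(\frac{q+r}2)\le2\eps_\ell$. In particular, all programs in Algorithm~\ref{alg:main} are feasible.
\end{lem}

\begin{proof}
The claim holds for $\ell=0$ because $\up_{U_0}\le1$. Assume it for $\ell-1$. The numbers $U_\ell[a,b]$ and $-U_\ell[b,a]$ are the projections of $\hat F_\ell[a,b]+w_\ell[a,b]$ and $\hat F_\ell[a,b]-w_\ell[a,b]$ onto the same interval. Projection is monotone and $1$-Lipschitz, so
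\begin{equation}\label{eq:nested}
0\le U_\ell+U_\ell^\top\le2w_\ell,\qquad\quad\min\{U_{\ell-1},\hat F_\ell+w_\ell\}\le U_\ell\le U_{\ell-1}.
\end{equation}
Take $y$ with $\lo_{U_\ell}(y)\le2\eps_\ell=\eps_{\ell-1}$. Since $U_\ell\le U_{\ell-1}$, we also have $\lo_{U_{\ell-1}}(y)\le\eps_{\ell-1}$. By induction there is $r$ such that $\mu=\frac12(y\otimes y+r\otimes r)$ is feasible at level $\ell$. The algorithm did not stop there, so $\frac12y^\top w_\ell y\le\eps_\ell/4$. By~\eqref{eq:nested}, $y^\top(U_\ell+U_\ell^\top)y\le\eps_\ell$. This is~\eqref{eq:narrow}, and Lemma~\ref{lem:complete} completes the induction. Feasibility follows because every envelope has a $q$ with $\lo_U(q)\le0$.
\end{proof}

The program at level $\ell$ does not use the outcomes stored in layer $\ell$. As in~\cite{auer}, this lets us treat each layer as a fixed design.

\begin{lem}\label{lem:indep}
The interaction can be realized so that, for each $\ell$, there is a $\sigma$-field $\cG_\ell$ with the following properties. The design of layer $\ell$ at every time is $\cG_\ell$-measurable. Given $\cG_\ell$, the outcomes in that layer are independent, with means given by $f^\star$.
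\end{lem}

\begin{proof}
Let $\omega_t$ and $\xi_{t,j}$ be independent and uniform on $[0,1]$. Use $\omega_t$ to draw the pair in round $t$. If its query $z_t$ is stored in layer $j$, set $o_t=1$ exactly when $\xi_{t,j}\le(1+f^\star(z_t))/2$. Outcomes that are not stored are never used. Let $\cG_\ell$ be generated by all $\omega_t$ and all $\xi_{t,j}$ with $j<\ell$.

We show by induction on $t$ that the designs and storage times of layers $1,\dots,\ell$, and the outcomes of layers $1,\dots,\ell-1$, are $\cG_\ell$-measurable. These data determine the programs at levels $1,\dots,\ell$. With $\omega_t$, they therefore determine whether round $t$ stops at one of these levels, and which query it stores. If it stops at a level $j<\ell$, then $\xi_{t,j}$ determines the outcome. If it passes level $\ell$, none of these layers changes. This completes the induction. Finally, the variables $\xi_{t,\ell}$ are independent of $\cG_\ell$.
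\end{proof}

\begin{thm}\label{thm:formal}
Under Assumption~\ref{as:main}, for every $L\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\E[\breg_T]\le6\eps_LT+\frac{5760\,\dim_T(\cF)\log K}{\eps_L}.
\]
\end{thm}

Theorem~\ref{thm:main} follows by taking $L=\lceil\frac12\log_2\frac T{D\log K}\rceil$ when $T>D\log K$. Otherwise the trivial bound $T$ suffices.

\begin{proof}
\emph{Failures of the intervals.} For round $t$ define
\[
X_t:=\max_{\ell,a,b}\big(f^\star(x_t)[a,b]-\hat F_\ell[a,b]-w_\ell[a,b]\big)_+ .
\]
The maximum includes all $L$ layers, whether or not the round reaches them. Fix $\ell,a,b$, let $\sigma$ be as in~\eqref{eq:width}, and put $u_0=\sqrt{2\log(1+\sigma/\delta_\ell)}$. By Lemma~\ref{lem:indep} and~\eqref{eq:tail}, the expectation of the corresponding term given $\cG_\ell$ is at most
\[
\sigma\int_{u_0}^\infty e^{-u^2/2}\,du\le2\sigma e^{-u_0^2/2}\le2\delta_\ell .
\]
Hence $\E X_t\le2K^2\sum_\ell\delta_\ell\le4\eps_L$.

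\emph{Regret of one round.} By~\eqref{eq:nested} and induction, $f^\star(x_t)[a,b]\le U_\ell[a,b]+X_t$ for every envelope constructed in round $t$. So $G_t\le4\eps_\ell+X_t$ if the round is stored in layer $\ell$, and $G_t\le2\eps_L+X_t$ if it is not stored. With $n_\ell$ the final size of layer $\ell$,
\begin{equation}\label{eq:sum}
\E[\breg_T]\le6\eps_LT+4\sum_{\ell=1}^L\eps_\ell\,\E n_\ell .
\end{equation}

\emph{Sizes of the layers.} Let $\beta_\ell=1+\sqrt{2\log(1+\eps_\ell/\delta_\ell)}$. We have $1+\sigma/\delta_\ell\le(1+\eps_\ell/\delta_\ell)\max\{1,\sigma/\eps_\ell\}$ and $2\log u\le u^2$. Together with the AM--GM inequality, these give
\[
w_\ell[a,b]\le\beta_\ell\sigma+\frac{\sigma^2}{\eps_\ell}\le\frac{\eps_\ell}8+\frac{3\beta_\ell^2\sigma^2}{\eps_\ell}.
\]
The decision to store a round in layer $\ell$ is made before the pair is drawn, and it requires $\E_\mu w_\ell>\eps_\ell/4$. In such a round, therefore,
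\[
\E\big[\sigma(z_t\mid S_\ell)^2\mid\text{past}\big]\ge\frac{\eps_\ell^2}{24\beta_\ell^2}.
\]
The squared radii of the queries entering one layer sum to at most $\dim_T(\cF)$. Thus $\E n_\ell\le24\beta_\ell^2\dim_T(\cF)/\eps_\ell^2$. Writing $j=L-\ell$, we have
\[
\beta_\ell^2\le2+4\log(1+K^24^j)\le15(1+j)\log K .
\]
Substitute into~\eqref{eq:sum} and use $\sum_{j\ge0}(1+j)2^{-j}=4$.
\end{proof}

\begin{cor}\label{cor:rates}
Under Assumption~\ref{as:main}, \alg{} has the following expected regret for $T\ge2$. In the first two cases $\phi(x,a,b)=-\phi(x,b,a)$ and $\|\phi\|,\|\theta\|\le1$.
\begin{itemize}
\item Linear preferences $f(z)=\ip\theta{\phi(z)}$ in $\R^d$: $O\big(\sqrt{dT\log K\log(2+T/d)}\big)$.
\item Kernel preferences, where $\phi$ maps into a Hilbert space: $O\big(\sqrt{(1+\Gamma_T)T\log K}\big)$.
\item Per-pair linear preferences $f(x)[a,b]=\ip{\theta_{ab}}x$, where $x\in\R^m$, $\|x\|_1\le1$, $\theta_{ab}=-\theta_{ba}$ and $\|\theta_{ab}\|_\infty\le1$: $O\big(K\sqrt{mT\log K\log T}\big)$.
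\end{itemize}
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:dim}(b). Features in $\R^d$ of norm at most $B$ have $\Gamma_T\le d\log(1+B^2T/d)$. The third class is linear with $d=m\binom K2$, and $B=\sqrt d$ after rescaling the parameter to the unit ball.
\end{proof}

The theorem also applies to games that are not symmetric. In a \emph{contextual zero-sum game}, $A^\star(x)\in[-1,1]^{K_1\times K_2}$ is a payoff matrix, $K_1K_2\ge2$, and $A^\star$ lies in a known class $\mathcal A$. The learner draws a row and a column from a joint distribution. It observes a payoff in $[-1,1]$ whose law depends only on the query and whose mean is the chosen entry. Define $\dim_T(\mathcal A)$ as in Section~\ref{sec:est}.

\begin{cor}\label{cor:games}
For oblivious contexts and $D\ge\max\{1,\dim_T(\mathcal A)\}$, the learner can ensure that its row and column marginals $p_t,q_t$ satisfy
\[
\E\sum_{t=1}^T\Big(\max_i\,(A^\star(x_t)q_t)[i]-\min_j\,(p_t^\top A^\star(x_t))[j]\Big)\le O\Big(\sqrt{DT\log(K_1K_2)}\Big).
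\]
\end{cor}

\begin{proof}
Use the classical symmetrization, with $K=K_1K_2$ actions $(i,j)$ and
\[
M[(i,j),(i',j')]=\tfrac12\big(A^\star[i,j']-A^\star[i',j]\big).
\]
Execute a duel by querying $(i,j')$ or $(i',j)$, each with probability $1/2$, and store the executed query. Its row and column marginals are those of $\bar\mu$, and their duality gap is $2\gap_M(\bar\mu)$. Form $\hat F_\ell$ from the estimates of the two entries, and let $w_\ell$ be the average of their widths~\eqref{eq:width}. Then $\E_\mu w_\ell$ is the expected width of the executed query. Moreover, $X_t$ is at most the largest one-sided failure of an interval for $A^\star$, and each layer has $2K\le K^2$ of these. The proof of Theorem~\ref{thm:formal} now applies as written.
\end{proof}

Preferences are often modeled through a link function. Let $\psi:[-1,1]\to[-1,1]$ be odd and twice differentiable, with
\begin{equation}\label{eq:link}
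1/\kappa\le\psi'\le\kappa\qquad\text{and}\qquad|\psi''|\le\kappa .
\end{equation}
The logistic model has $\psi(u)=\tanh(u/2)$. The resulting class is not convex, but a different estimator gives the same leading term.

\begin{thm}\label{thm:glm}
Let $f^\star(z)=\psi(\ip\theta{\phi(z)})$ for a known link satisfying~\eqref{eq:link}, with $\theta,\phi$ as in the linear case. For oblivious contexts and $T\ge2$, a polynomial-time variant of \alg{} satisfies
\[
\E[\breg_T]\le C_\kappa\Big(\sqrt{dT\log K\log T}+d^3\log^3T\Big),
\]
where $C_\kappa$ is polynomial in $\kappa$.
\end{thm}

Finally, the algorithm adapts to easy contexts. Call $a^\star$ a \emph{$\Delta$-Condorcet winner} of $M$ if $M[a^\star,b]\ge\Delta$ for all $b\ne a^\star$. Let $T_\Delta$ count the rounds in which $f^\star(x_t)$ has none.

\begin{prop}\label{prop:gap}
Under Assumption~\ref{as:main}, let $T\ge2$ and $D=\max\{1,\dim_T(\cF)\}$. With $L=\lceil\log_2T\rceil$, Algorithm~\ref{alg:main} satisfies, simultaneously for all $\Delta\in(0,1]$,
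\[
\E[\breg_T]\le O\Big(\sqrt{DT_\Delta}\,\log(KT)+\frac{D\log^2(KT)}\Delta\Big).
\]
\end{prop}

The last two results are proved in Appendix~\ref{app:ext}.

\begin{rem}[Computation]
For linear and kernel classes, ridge regression supplies the estimates, with the radius given in Appendix~\ref{app:dim}. In general, $\lambda\mapsto\max\{\|\lambda\|_2,\bias(\lambda)\}$ is convex and $\sqrt T$-Lipschitz, and it has a minimizer in the unit ball. Its value and a subgradient take two calls to an oracle that maximizes a weighted sum of evaluations over $\cF$. Projected subgradient descent reaches additive error $T^{-1/2}$ in $O(T^2)$ steps. We may use the attained value as the radius. It depends only on the design, it satisfies~\eqref{eq:tail}, and it replaces $\dim_T(\cF)$ by at most $2\dim_T(\cF)+2$.
\end{rem}

\section{Discussion: Optimality and Limits}

The linear rate is optimal, including both logarithms.

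\begin{thm}\label{thm:lower}
Let $d\ge2$, $2\le K<2^d$ and $T\ge\max\{d^4,8^8\}$, and let $\psi$ satisfy~\eqref{eq:link}, for example $\psi(u)=u$. For every learner there is an instance of the model in Theorem~\ref{thm:glm}, with transitive preferences and oblivious contexts, on which
\[
\E[\breg_T]\ge\Omega\big(\kappa^{-2}\sqrt{dT\log K\log T}\big).
\]
\end{thm}

For per-pair models one might hope to pay only for $K$ actions, since in any one context it is enough to control the $K$ responses to one's own strategy. This is impossible.

\begin{thm}\label{thm:pairs}
Let $m\ge2$, $K\ge33$ and $T\ge mK^6$. For every learner there is a per-pair linear instance with i.i.d.\ contexts on which $\E[\breg_T]\ge\Omega(K\sqrt{mT})$.
\end{thm}

Both proofs are in Appendix~\ref{app:lower}. For comparison, the regression-based bound of~\cite{sk} for the per-pair model is $\tilde O(K^{3/2}\sqrt{mT})$.

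Our results have three limits. First, Lemma~\ref{lem:indep} needs oblivious contexts. In view of~\cite{jin}, this restriction is necessary already for rewards. Second, $\dim_T(\cF)$ measures the convex hull. It can be large for classes with small online regression regret, and for those the algorithm of~\cite{sk} remains preferable. Third, Lemma~\ref{lem:complete} uses the zero-sum structure. We do not know whether correlated equilibria of linear general-sum games can be learned with regret $\tilde O(\sqrt{dT})$.

\appendix

\section{Appendix for Section 2}\label{app:dim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
(a) Let $s^2$ be the supremum, with $s\ge0$. Let $H=\conv\cF-\conv\cF$, viewed as a bounded convex set of value vectors on $S$ and $z$. Write $h_S=(h(z_i))_i$. Every $h\in H$ satisfies
\[
\min_{\|\lambda\|_2\le s}\big(h(z)-\ip\lambda{h_S}\big)=h(z)-s\|h_S\|_2\le s .
\]
The objective is affine in each argument and the ball is compact. By the minimax theorem, a single $\lambda$ with $\|\lambda\|_2\le s$ has $h(z)-\ip\lambda{h_S}\le s$ for all $h\in H$. This says that $2\bias(\lambda)\le s$.

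(b) Write $\phi=\phi(z)$, $\phi_i=\phi(z_i)$ and $V=I+\sum_i\phi_i\phi_i^\top$. Let $\nu^2=\phi^\top V^{-1}\phi$. The ridge weights $\lambda_i=\phi^\top V^{-1}\phi_i$ satisfy
\begin{equation}\label{eq:ridge}
\|\lambda\|_2^2=\phi^\top V^{-1}(V-I)V^{-1}\phi\le\nu^2,\qquad
\Big|\ip\theta\phi-\sum_i\lambda_i\ip\theta{\phi_i}\Big|=|\theta^\top V^{-1}\phi|\le\nu .
\end{equation}
Using these weights or $\lambda=0$ gives the radius $\min\{1,\nu\}$. Its square is at most $2\log(1+\nu^2)$. Adding $z$ to the design increases $\log\det V$ by $\log(1+\nu^2)$, so the sum telescopes.
\end{proof}

\section{Appendix for Section 4}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:glm}}

We linearize each outcome around a preliminary prediction, in the manner of a one-step estimator, and then apply ridge regression.

\paragraph{Preliminary predictions.} We use an online Newton update~\cite{hak,jun}. Let $(\phi_s,o_s)$ be the successive samples of one layer. Put $\eta_s=o_s-\psi(\ip\theta{\phi_s})$ and $V_s=I+\sum_{i<s}\phi_i\phi_i^\top$. Start from $\theta_1=0$. Let $\theta_{s+1}$ be the projection onto the unit ball, in the norm of $V_{s+1}$, of
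\[
\theta_s-\kappa\big(\psi(\ip{\theta_s}{\phi_s})-o_s\big)V_{s+1}^{-1}\phi_s .
\]
Put $e_s=\ip{\theta_s-\theta}{\phi_s}$ and $\Phi_s=\|\theta_s-\theta\|_{V_s}^2$. Expanding the square and using $\psi'\ge1/\kappa$ gives
\[
\Phi_{s+1}\le\Phi_s-e_s^2+2\kappa\eta_se_s+4\kappa^2\phi_s^\top V_{s+1}^{-1}\phi_s .
\]
The last terms sum to at most $4\kappa^2d\log(1+T)$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-T^{-2}$, all partial sums satisfy $\sum2\kappa\eta_se_s\le\frac12\sum e_s^2+8\kappa^2\log T$. Then, for all $s$,
\begin{equation}\label{eq:pilot}
\Phi_s+\tfrac12\sum_{i<s}e_i^2\le R:=1+4\kappa^2\big(d\log(1+T)+2\log T\big).
\end{equation}
We run this update separately in each layer, including a new layer $0$. Let $\mathcal E$ be the event that~\eqref{eq:pilot} holds in all of them.

\paragraph{Layer $0$.} At the start of a round, let $V$ and $\hat\theta$ be the current matrix and estimate of layer $0$. If some pair has $\phi^\top V^{-1}\phi>R^{-2}$, play the first such pair, store it in layer $0$, and end the round. By the determinant bound, this happens at most $2R^2d\log(1+T)$ times. In every other round, on $\mathcal E$, all pairs satisfy $|\ip{\hat\theta-\theta}\phi|\le R^{-1/2}$.

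\paragraph{The estimator in layer $\ell\ge1$.} When sample $s$ is stored, let $u_s$ be that layer's prediction $\ip{\theta_s}{\phi_s}$, projected onto the interval $\ip{\hat\theta}{\phi_s}\pm R^{-1/2}$. Then $u_s\in[-1,1]$. On $\mathcal E$,
\[
|u_s-\ip\theta{\phi_s}|\le\min\{|e_s|,2R^{-1/2}\}.
\]
Define $\tilde o_s=u_s+(o_s-\psi(u_s))/\psi'(u_s)$. By Taylor's theorem,
\[
\tilde o_s=\ip\theta{\phi_s}+\rho_s+\frac{\eta_s}{\psi'(u_s)},\qquad|\rho_s|\le\frac{\kappa^2}2\big(u_s-\ip\theta{\phi_s}\big)^2 .
\]
On $\mathcal E$ it follows that $\sum_s\rho_s^2\le\frac{\kappa^4}4\cdot\frac4R\cdot2R=2\kappa^4$.

For a query $z$, take $\lambda$ and $\nu$ from~\eqref{eq:ridge}. Project $\sum_s\lambda_s\tilde o_s$ onto $[-1,1]$ and apply $\psi$ to obtain $\hat f(z)$. Use the radius $\sigma=3\kappa^3\nu$, which depends only on the design. Put $N=-\kappa\sum_s\lambda_s\eta_s/\psi'(u_s)$. By~\eqref{eq:ridge} and Cauchy--Schwarz, on $\mathcal E$,
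\[
f^\star(z)-\hat f(z)\le\kappa(1+\sqrt2\kappa^2)\nu+N_+\le\sigma+N_+ .
\]

\paragraph{Regret.} Lemma~\ref{lem:indep} holds with layer $0$ included among the earlier layers. Given $\cG_\ell$, the weights $\lambda_s$ are fixed, and $u_s$ depends only on earlier outcomes of layer $\ell$. The Azuma--Hoeffding inequality therefore gives $\Pr(N>u\sigma\mid\cG_\ell)\le e^{-u^2/2}$. This step does not condition on $\mathcal E$.

The first step in the proof of Theorem~\ref{thm:formal} now gives $\E[X_t\mathbf 1_{\mathcal E}]\le4\eps_L$. The other steps are unchanged, with $\dim_T(\cF)$ replaced by $D=18\kappa^6d\log(1+T)$. Choose $L$ as before. The complement of $\mathcal E$ contributes at most $T(L+1)/T^2=O(1)$, and layer $0$ contributes $O(\kappa^4d^3\log^3T)$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

For this $L$, since $\sigma\le1$, all widths satisfy $w_\ell\le\beta\sigma$ with $\beta^2=O(\log(KT))$. In a stored round, let $v_t$ be the conditional expectation of the squared radius of the stored query. Otherwise let $v_t=0$. Then $\E\sum_tv_t\le LD$.

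Rounds that are not stored, or that have $G_t\le2X_t$, contribute at most $\sum_t(2\eps_L+2\E X_t)\le10$ in expectation. Consider any other round, stored in layer $\ell$, and let $\pi_t=\mu_t(a\ne b)$. Widths vanish on the diagonal, so Cauchy--Schwarz gives
\[
G_t\le8\eps_\ell\le32\,\E_{\mu_t}w_\ell\le32\beta\sqrt{\pi_tv_t}.
\]
Using $\pi_t\le1$, the rounds without a $\Delta$-Condorcet winner contribute at most $32\beta\sqrt{T_\Delta LD}$ in expectation. If the round has such a winner $a^\star$, then $G_t\ge\Delta(1-\bar\mu_t[a^\star])\ge\Delta\pi_t/2$. The display then gives $G_t\le2048\beta^2v_t/\Delta$. Summing over $t$ completes the proof. \qed

\section{Appendix for Section 5}\label{app:lower}

Both proofs use the following standard bound. Two $\{\pm1\}$-valued variables with means $u,v\in[-\frac12,\frac12]$ have KL divergence at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

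We adapt the multiscale construction of~\cite{lwz} to binary duels. Set
\[
k=\lfloor\log_2K\rfloor,\quad m=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad J=\Big\lfloor\frac{\log_8T}8\Big\rfloor,\quad n=\Big\lfloor\frac T{mJ}\Big\rfloor,\quad\gamma=\frac1{4\kappa\sqrt n}.
\]
Then $mk\ge d/4$, $J\ge1$ and $n\ge T/(2mJ)$. Moreover,
\begin{equation}\label{eq:scale}
2\kappa\gamma4^Jd\le4^J\sqrt J\,d^{3/2}/\sqrt T\le T^{1/8+3/8-1/2}=1 .
\end{equation}

\paragraph{The instance.} Draw independent uniform signs $s_{i,j}$ for $i\in[mk]$ and $j\in[J]$. Let $\theta_i=d^{-1/2}\sum_js_{i,j}4^{-j}$, and let $\theta_i^{<j}$ be the sum of its first $j-1$ terms. Use one more coordinate $\theta_0=1/2$, and set any others to zero. Then $\|\theta\|\le1$.

Split $[mk]$ into $m$ groups of size $k$. The contexts come in stages $j=1,\dots,J$, and each stage spends $n$ rounds on each group. Leftover rounds have zero features. In stage $j$ and group $I$, the actions are $a\in\{\pm1\}^I$, padded with copies to reach $K$. With $\mathbf e_i$ the standard basis, define
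\[
\chi(a)=\gamma4^j\sqrt d\,\sum_{i\in I}a_i\big(\mathbf e_i-2\theta_i^{<j}\mathbf e_0\big),\qquad\phi(a,b)=\frac{\chi(a)-\chi(b)}2 .
\]
By~\eqref{eq:scale}, $\|\phi\|\le2\gamma4^Jd\le1$. We have
\[
\ip\theta{\chi(a)}=\gamma\sum_{i\in I}a_i\zeta_{i,j},\qquad\zeta_{i,j}=\sum_{l\ge j}s_{i,l}4^{j-l}.
\]
The number $\zeta_{i,j}$ has sign $s_{i,j}$ and magnitude in $[\frac23,\frac43]$. So all means are at most $\frac43\kappa\gamma k\le\frac12$ in absolute value. The action $a^\star=(s_{i,j})_{i\in I}$ beats any action $a$ by at least $2\gamma/(3\kappa)$ times their Hamming distance.

\paragraph{Each sign stays uncertain during its stage.} Flip one sign $s_{i,j}$. The contexts of stages $1,\dots,j$ do not change. In stage $l\le j$ the means change only in the $n$ rounds of the group containing $i$, and by at most $2\kappa\gamma4^{l-j}$. The KL divergence between the two laws of the history through stage $j$ is thus at most
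\[
\tfrac43\,n\,(2\kappa\gamma)^2\sum_{l\le j}16^{l-j}\le\tfrac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, averaged over the signs, each coordinate of each played action differs from that of $a^\star$ with probability at least $1/4$. The average regret is at least
\[
mJn\cdot\frac k4\cdot\frac{2\gamma}{3\kappa}=\frac{mJk\sqrt n}{24\kappa^2}=\Omega\big(\kappa^{-2}\sqrt{dTkJ}\big).
\]
Some choice of signs attains this average. It fixes both $\theta$ and the context sequence in advance. \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

Let $n=\lfloor(K-1)/2\rfloor\ge16$, $H=\lfloor m/2\rfloor$ and $\gamma=n\sqrt{H/(128T)}$. The assumption on $T$ gives $\gamma\le1/n^2$.

\paragraph{The instance.} The actions are $b_1,\dots,b_n$, $c_1,\dots,c_n$ and $a_0$. If $K$ is even, add a copy of $a_0$ and count its mass with that of $a_0$. The context is indexed by a uniform pair $(h,i)\in[H]\times[n]$ and equals $(1-s)\mathbf e_{2h-1}+s\mathbf e_{2h}$, where $s=i/n$. Draw independent uniform labels $Y(h,j)\in[n]$. In context $(h,i)$, set
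\begin{gather*}
M[b_j,b_l]=(s-l/n)^2-(s-j/n)^2,\qquad M[b_j,a_0]=M[a_0,c_l]=1,\\
M[c_l,c_{l'}]=0,\qquad M[c_l,b_j]=\gamma\,\mathbf 1\{l=Y(h,j)\},
\end{gather*}
and extend by skew-symmetry. For each $h$, every entry is affine in $s$ and bounded by $1$ on $[0,1]$. The instance therefore belongs to the per-pair class.

\paragraph{A small gap reveals the label.} Fix the context $(h,i)$ and let $c^\star=c_{Y(h,i)}$. Let $p$ have gap $G$, and put $B=\sum_jp[b_j]$ and $C=\sum_lp[c_l]$. The responses $b_i$, $c^\star$ and $a_0$ give
\[
\frac{B-p[b_i]}{n^2}+p[a_0]-\gamma p[c^\star]\le G,\qquad\gamma p[b_i]-p[a_0]\le G,\qquad C-B\le G .
\]
Adding the first two gives $\gamma(B-p[c^\star])\le2G$. The first and third give $1=B+C+p[a_0]\le2B+2G+\gamma$. If $G\le\gamma/16$, it follows that $B\ge3/8$ and $p[c^\star]\ge1/4$.

\paragraph{Most labels stay hidden.} Call a duel \emph{relevant to $(h,i)$} if it compares $b_i$ with some $c_l$ in a context whose first index is $h$. Only these duels depend on $Y(h,i)$. Each duel is relevant to at most one index. Put $\tau=8T/(Hn)$. At any time, at most one eighth of the indices have had more than $\tau$ relevant duels. The context of round $t$ is independent of the past, so its index is among them with probability at most $1/8$.

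Now fix $t$, its index $(h,i)$, and all labels other than $Y(h,i)$. Stop the interaction just before the outcome of relevant duel number $\lfloor\tau\rfloor+1$, or just before the outcome of round $t$ if that comes first. Let $P_l$ be the law of the stopped history when $Y(h,i)=l$. Let $P_0$ be its law when all relevant duels have mean zero. The chain rule gives $\sum_l\mathrm{KL}(P_0\|P_l)\le\frac43\gamma^2\tau$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_l\mathrm{TV}(P_0,P_l)\le\sqrt{\gamma^2\tau/n}=\frac14 .
\]
Let $E_l$ be the event that round $t$ is reached and $\bar\mu_t[c_l]\ge1/4$. At most four of these events can occur together, so $\frac1n\sum_lP_l(E_l)\le\frac4n+\frac14\le\frac12$.

Altogether, $\bar\mu_t[c^\star]\ge1/4$ with probability at most $5/8$. Hence $\E G_t\ge\frac38\cdot\frac\gamma{16}$ in every round, on average over the labels. For some choice of labels the regret is $\Omega(\gamma T)=\Omega(K\sqrt{mT})$. \qed

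\end{document}
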